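# A quantization scheme for Black–Scholes swing options whose error does not grow with the number of dates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known error bounds for quantization trees deteriorate as the time step $h$ decreases. We show that, in the $d$-dimensional Black–Scholes model, this loss can be removed without changing the grids. We quantize the early exercise premium of a swing option instead of its value, and we transport it by exact transition weights between all pairs of dates. For a Lipschitz payoff and $N$ optimal points per date, the distance to the discrete-time price is $O(N^{-1/d})$, uniformly in $h$. If the payoff is also semiconvex, the distance to the continuous-time price is $O(h+N^{-2/d})$, provided one date per exercise right carries $N^2$ points. No relation between $h$ and $N$ is required. In contrast, the usual tree converges to a wrong price for the put when $N\to\infty$ and $N^{1/d}\sqrt h\to0$.

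## 1 Introduction

Ben Latifa, Bonnans and Mnif [4] price swing options with a quantization tree that has one unusual feature. Besides the weights linking consecutive dates, it uses weights that cross a whole refraction period in a single move. With $M$ time steps and on average $N$ points per date, their error bound is of order $MN^{-1/d}$. For a one-dimensional variant they obtain convergence under the condition $N\sqrt h\to\infty$. This suggests a question: *if such long-range weights are used at every lag, must the grids still be refined when the number of dates increases?* We show that they need not be.

Let $W$ be a standard $d$-dimensional Brownian motion and let
$$X^i_t=x^i\exp(b_it+\sigma_i\cdot W_t),\qquad x^i>0,\ b_i\in\mathbb R,\ \sigma_i\in\mathbb R^d,\ 1\le i\le d.$$
Let $r\ge0$ and let $\phi:\mathbb R^d\to\mathbb R_+$ be Lipschitz. We write the discounted payoff as $e^{-rt}\phi(X_t)=g(t,W_t)$. The swing option with maturity $T$, $\ell$ rights and refraction time $\delta\in(0,T]$ has the price
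$$V=\sup\ \mathbb E\sum_{j=1}^{\ell}g(\tau_j,W_{\tau_j})\mathbf 1_{\{\tau_j\le T\}},\tag{1.1}$$
where the stopping times take values in $[0,\infty]$ and satisfy $\tau_{j+1}\ge\tau_j+\delta$. As in [4], we set $h=T/M$ and $t_n=nh$, and we assume that $\delta=i_0h$ with $i_0$ an integer. We denote by $V_h$ the price when exercise is restricted to the dates $t_n$. We call $\phi$ *semiconvex* if $\phi+C|\cdot|^2$ is convex for some $C$. Puts, calls and basket options are examples.

We construct an approximation $\widehat V$ from the payoffs at the nodes and the transition weights. Theorem 3.1 gives
$$|\widehat V-V_h|\le CN^{-1/d}$$
with $C$ independent of $M$. For semiconvex payoffs it gives
$$|\widehat V-V|\le C(h+N^{-2/d}),$$
provided the dates $T,T-\delta,\dots,T-(\ell-1)\delta$ carry $N^2$ points. For $\ell=1$ this refinement can be replaced by exact cell averages of the European price. Theorem 4.1 shows that no bound tending to zero uniformly in $M$ holds for the tree.

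Quantization trees for optimal stopping are due to Bally, Pagès and Printems, see [2, 3]. An orthogonality argument reduces the factor $M$ to $\sqrt M$. See Pagès [18] for Snell envelopes and Pagès and Sagna [19] for backward SDEs. First-order corrections are studied in [3] and recursive grids in [9]. All the bounds that we know for these methods accumulate one term per date.

Several ingredients of our scheme have earlier sources. The early exercise premium representation is classical [14], and a version for swing options appears in [8]. Multi-step formulas that avoid nested projections were used for non-reflected backward SDEs in [5, 10]. Piecewise constant multipliers with constraints on cell averages occur in mixed finite elements for elliptic obstacle problems [6].

The difficulty is that the resulting scheme is not the dynamic programming equation of a Markov chain, so the usual comparison argument is unavailable. The main new step is the stability estimate of Proposition 3.2. Its proof borrows from the Harnack approach to quadratic growth in obstacle problems [7] and from the weighted contraction in Harris' theorem [13].

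The model is less general than the diffusions of [4], and we assume that the weights are known exactly. We report no numerical experiments.

Section 2 describes the cells of optimal Gaussian quantizers. Section 3 defines the scheme and proves its convergence. Section 4 discusses its cost and compares it with the tree.

## 2 Background on optimal quantization

Let $\mu$ be the standard Gaussian law on $\mathbb R^d$ and $\gamma$ its density. An optimal $N$-quantizer is a set $\Gamma$ attaining
$$D_N=\min_{|\Gamma|\le N}\int\operatorname{dist}(\xi,\Gamma)^2\,\mu(d\xi).$$
Let $(S_u)_{u\in\Gamma}$ be an associated Voronoi partition. We use three classical facts [11]:

- $\Gamma$ has exactly $N$ points.
- Each $u\in\Gamma$ is the $\mu$-barycentre of $S_u$ (*stationarity*).
- $D_N\le CN^{-2/d}$ (Zador's theorem).

Set
$$R_N=\sqrt{(2+3/d)\log N},\qquad \omega_N(\xi)=N^{-1/d}\exp\frac{|\xi|^2}{2d+4}.$$
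Then $\gamma\,\omega_N^{d+2}=(2\pi)^{-d/2}N^{-1-2/d}$, and
$$\sup_{|\xi|\le R_N+4}\omega_N(\xi)=N^{-\frac1{2d(d+2)}+o(1)}.\tag{2.1}$$

The next lemma applies the micro-macro method of Graf, Luschgy and Pagès [12]. We include the proof because we need uniformity on a growing ball.

**Lemma 2.1.** *There are $c,C,N_0$, depending only on $d$, such that every optimal $N$-quantizer with $N\ge N_0$ has the following properties.*

*(i) If $\xi\in S_u$ and $|\xi|\le R_N+3$, then $B(u,c\,\omega_N(\xi))\subset S_u\subset B(u,C\omega_N(\xi))$.*

*(ii) Distinct points of $\Gamma$ are at distance at least $cN^{-1/d}$.*

*Proof.* Adding a point $\xi$ to $\Gamma$ gives
$$D_N-D_{N+1}\ge\tfrac12a^2\mu(B(\xi,a/4)),\qquad 0<a\le\operatorname{dist}(\xi,\Gamma).\tag{2.2}$$
Removing $u$ and assigning its cell to another point $u'\in\Gamma$ gives, by stationarity,
$$D_{N-1}-D_N\le|u-u'|^2\mu(S_u).\tag{2.3}$$

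*First step.* For large $N$,
$$cN^{-1-2/d}\le D_N-D_{N+1}\le CN^{-1-2/d}.\tag{2.4}$$
By a volume count, some point of the unit ball is at distance at least $cN^{-1/d}$ from $\Gamma$. The lower bound then follows from (2.2).

For the upper bound, let $n=|\Gamma\cap B(0,2)|$. Half of the unit ball is at distance at least $c(n+1)^{-1/d}$ from $\Gamma$, so Zador's bound forces $n\ge cN$. At most $n/3$ of these $n$ points have $\mu(S_u)>3/n$. By a packing argument, at most $n/3$ have no neighbour within $18n^{-1/d}$. Applying (2.3) to a remaining point gives $D_{N-1}-D_N\le CN^{-1-2/d}$.

*Second step.* Write $\omega=\omega_N$ and fix $L$. By (2.1), for large $N$ and $|\xi|\le R_N+4$, both $\gamma$ and $\omega$ vary by a factor at most $2$ on $B(\xi,4L\omega(\xi))$. If $\operatorname{dist}(\xi,\Gamma)\ge L\omega(\xi)$, then (2.2) and (2.4) give $L^{d+2}\le C$. Hence, for a suitable $L$,
$$\operatorname{dist}(\xi,\Gamma)\le L\omega(\xi),\qquad|\xi|\le R_N+4.$$

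Let $\xi\in S_u$ with $|\xi|\le R_N+3$. The closure of $S_u$ contains no point at distance exactly $3L\omega(\xi)$ from $u$, since such a point would violate the last bound. By convexity, $S_u\subset B(u,3L\omega(\xi))$. Thus $\mu(S_u)\le C\gamma(\xi)\omega(\xi)^d$, and (2.3)–(2.4) give $|u-u'|\ge c\,\omega(\xi)$ for all $u'\ne u$. This proves (i).

Cells meeting $B(0,R_N)$ have mass at most $C\gamma\omega^d\le C/N$. The others have mass at most $\mu(|\xi|\ge R_N)\le C/N$. So (ii) follows from (2.3)–(2.4). ∎

## 3 Multi-dimensional Black–Scholes model

**Notations.**

- The positive constants $c,C,N_0$ may change from line to line. They depend only on the model and the contract, including $\ell$ and $\delta$, and never on $M$ or the grid sizes.
- The exponent $\alpha$ equals $1$ or $2$. The value $2$ is allowed only when $\phi$ is semiconvex.
- $P_mf(y)=\mathbb Ef(y+W_{mh})$, $P=P_1$, and $g_n=g(t_n,\cdot)$.
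- $\Lambda(y)=\exp(2\max_i|\sigma_i|\,|y|)$, so that $\mathbb E\sup_{t\le T}\Lambda(y+W_t)\le C\Lambda(y)$.
- $\mathcal D_k=\{M-ji_0:0\le j<k\}$. The elements of $\mathcal D_\ell$ are called *deadlines*. The value of a swing option can jump in time at these dates, see e.g. [1].

### 3.1 Numerical scheme

Dynamic programming gives $V_h=v_0^{(\ell)}(0)$, where
$$v_n^{(k)}=\max\{G_n^{(k)},Pv_{n+1}^{(k)}\},\qquad G_n^{(k)}=g_n+Q_n^{(k)},\qquad Q_n^{(k)}=P_{i_0}v_{n+i_0}^{(k-1)}.\tag{3.1}$$
Here $v^{(0)}=0$, and $v_n^{(k)}=0$ for $n>M$.

We have $g+|\partial_tg|+|\nabla g|\le C\Lambda$ almost everywhere. Moreover, for every random vector $Y$ with mean $y$,
$$g(t,y)\le\mathbb Eg(t',Y)+C\Lambda(y)\,\mathbb E\Big[\big(|t'-t|+|Y-y|^2\big)^{\alpha/2}\Lambda(Y-y)\Big].\tag{3.2}$$
For $\alpha=1$ this is the local Lipschitz bound. For $\alpha=2$, bound $\phi$ from below by a tangent paraboloid and expand the exponentials at $y$. The term linear in $Y-y$ has mean zero.

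**Proposition 3.1.** *Let $1\le k\le\ell$.*

*(i) $0\le V-V_h\le Ch^{\alpha/2}$.*

*(ii) The functions $v_n^{(k)}$, $Pv_{n+1}^{(k)}$, $Q_n^{(k)}$ and $G_n^{(k)}$ are nonnegative and locally Lipschitz. They and their gradients are bounded by $C\Lambda$.*

*(iii) If $[n,n+p)\cap\mathcal D_k=\emptyset$, then for $f=v^{(k)}$ and for $f=Q^{(k)}$,*
$$0\le f_n-P_pf_{n+p}\le C(ph)^{\alpha/2}\Lambda.$$

*Proof.* Rounding every $\tau_j$ up to a multiple of $h$ preserves the constraints. Applying (3.2) conditionally at $\tau_j$ gives (i).

The value $v_n^{(k)}(y)$ is a supremum of expected sums of at most $k$ terms $g(t_n+\tau,y+W_\tau)$, over strategies that do not depend on $y$. This gives (ii).

We prove (iii) by induction on $k$, starting from $v^{(0)}=0$. The case $n>M$ is trivial, and otherwise $n+p\le M$. The interval $[n+i_0,n+p+i_0)$ avoids $\mathcal D_{k-1}$, so the bound for $Q^{(k)}$ follows from the bound for $v^{(k-1)}$. Together with (3.2), it yields
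$$G_m^{(k)}\le P_{n+p-m}v_{n+p}^{(k)}+C(ph)^{\alpha/2}\Lambda,\qquad n\le m<n+p.$$
Inserting this in the stopping problem on $[n,n+p]$ gives the upper bound for $v^{(k)}$. The lower bound is the supermartingale property. ∎

**Grids and weights.** Fix $N_*\ge N$. At a date $n\ge1$ the nodes are $y_i^n=\sqrt{t_n}\,u_i$, where $(u_i)$ is an optimal quantizer of $\mu$. Its size is $N_*$ if $n$ is a deadline and $N$ otherwise. The Voronoi cells are denoted by $S_i^n$. At date $0$ there is the single node $0$.

As in [4], but now for every lag $m$, set
$$\pi_{ij}^{n,m}=\mathbb P\big(W_{t_{n+m}}\in S_j^{n+m}\mid W_{t_n}\in S_i^n\big),\qquad \hat g_n=(g_n(y_i^n))_i.$$

Write $R=R_N$. A node and its cell are *admissible* if $n=0$, or if $t_n\ge N^{-2/d}$ and $|y_i^n|\le R\sqrt{t_n}$. Let $\chi_n$ be the indicator vector of the admissible nodes.

**The scheme.** Set $a^{(0)}=0$. For $k=1,\dots,\ell$ and $n=M,\dots,0$, define the *premiums* componentwise by
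$$a_n^{(k)}=\chi_n\Big(\hat g_n+\sum_{m=i_0}^{M-n}\pi^{n,m}a_{n+m}^{(k-1)}-\sum_{m=1}^{M-n}\pi^{n,m}a_{n+m}^{(k)}\Big)^+.\tag{3.3}$$
The approximate price is
$$\widehat V=a_0^{(\ell)}+\sum_{m=1}^M\pi^{0,m}a_m^{(\ell)}.\tag{3.4}$$

To analyse the scheme, regard $a_n^{(k)}$ as a function that is constant on each cell, and set
$$w_n^{(k)}=\sum_{m=0}^{M-n}P_ma_{n+m}^{(k)},\qquad\widehat Q_n^{(k)}=P_{i_0}w_{n+i_0}^{(k-1)}.$$
Let $\nu_S$ be the law of $W_{t_n}$ conditioned on a cell $S$ of date $n$. By stationarity, its mean is the node $y_S$. On an admissible cell, (3.3) reads
$$a_n^{(k)}=\Big(g_n(y_S)+\nu_S\big(\widehat Q_n^{(k)}-Pw_{n+1}^{(k)}\big)\Big)^+.\tag{3.5}$$
Since $w_n^{(k)}=a_n^{(k)}+Pw_{n+1}^{(k)}$, the process $w_n^{(k)}(W_{t_n})$ is a nonnegative supermartingale for the true dynamics. Only the obstacle constraint has been discretized.

### 3.2 Convergence of the scheme

**Theorem 3.1.** *Let $\phi\ge0$ be Lipschitz. There are $C$ and $N_0$ such that the following holds for all $N_*\ge N\ge N_0$ and all $M$ for which $\delta/h$ is an integer.*

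*(i) $|\widehat V-V_h|\le CN^{-1/d}$. Hence $|\widehat V-V|\le C(\sqrt h+N^{-1/d})$.*

*(ii) If $\phi$ is semiconvex, then $|\widehat V-V|\le C(h+N^{-2/d}+N_*^{-1/d})$.*

*(iii) Let $\ell=1$ and let $\phi$ be semiconvex. In (3.3)–(3.4), replace $(\pi^{n,M-n}a_M^{(1)})_i$ by $\mathbb E[g(T,W_T)\mid W_{t_n}\in S_i^n]$. Then $|\widehat V-V|\le C(h+N^{-2/d})$.*

We treat the three cases together. In case (i), let $\alpha=1$ and $\eta=N^{-1/d}$. In cases (ii) and (iii), let $\alpha=2$ and let $\eta$ be the sum in parentheses in the stated bound. Case (iii) amounts to taking $a_M^{(1)}=g_M$ as a function.

For $0<t\le T$, write $z=|y|/\sqrt t$. Define the local mesh size and a weight by
$$\lambda(t,y)=\sqrt t\,\omega_N(y/\sqrt t),\qquad \rho(t,y)=\eta\big[\psi(t,y)+C_0(2T^{1/10}-t^{1/10})\big],$$
where $\psi=t^{1/10}e^{\beta z^2}$ and $\beta=9/20$. We write $\rho_n=\rho(t_n,\cdot)$.

**Lemma 3.1.** *For a suitable $C_0\ge1$, the following holds.*

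*(a) $\rho$ is a supersolution of the backward heat equation, so $P\rho_{n+1}\le\rho_n$. Also $\mathbb E\rho(t,W_t)\le C\eta$.*

*(b) $\eta(1+\sqrt t\,e^{z^2/3})\Lambda\le C\rho$, and in particular $\lambda^\alpha\Lambda\le C\rho$. If $t\ge N^{-2/d}$ and $z\ge R-2$, then $\Lambda\le C\rho$.*

*(c) Given $\theta\in(0,1)$ and $L\ge1$, there is $c>0$ such that, for $0<s^2\le\min(t,T-t)$,*
$$\mathbb E\rho(t+s^2,y+W_{s^2})-\theta\inf_{B(y,Ls)}\rho(t+s^2,\cdot)\le(1-c)\rho(t,y).$$

*(d) If $n\ge1$ and $|f|\le\rho_{n+1}$, then $|\nabla Pf|\le Ch^{-1/2}\rho_n$.*

*(e) Fix $L$ and let $N$ be large. Suppose that $z\le R+3$, $|y'-y|\le L\lambda(t,y)$ and $|t'-t|\le L\lambda(t,y)^2$. Between $(t,y)$ and $(t',y')$, the quantity $z$ changes by at most $1$. The functions $\rho$, $\lambda$, $\Lambda$ and the Brownian density change by a factor at most $2$.*

*Proof.* We compute
$$(\partial_t+\tfrac12\Delta)\psi=t^{-9/10}e^{\beta z^2}\big(\tfrac1{10}+\beta d-\tfrac{\beta}{10}z^2\big)\le\tfrac{C_0}{10}t^{-9/10}.$$
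Together with $\beta<1/2$, this proves (a).

The first part of (b) follows from $\Lambda\le1+C\sqrt t\,ze^{Cz}$, from $\beta>1/3\ge\alpha/(2d+4)$, and from $\eta\ge N^{-\alpha/d}$. For the second part, $\eta t^{1/10}\ge N^{-2.2/d}$, while
$$e^{\beta z^2}/\Lambda\ge ce^{0.44(z+2)^2}\ge ce^{0.44R^2}\ge cN^{2.2/d}.$$

For (c), let $q=s^2/t\le1$. For $0<\beta'<1/2$, a Gaussian integral gives
$$\mathbb E\exp\frac{\beta'|y+W_{s^2}|^2}{t+s^2}=\Big(1-\frac{2\beta'q}{1+q}\Big)^{-d/2}\exp\frac{\beta'z^2}{1+(1-2\beta')q}.\tag{3.6}$$
Hence $\mathbb E\psi(t+s^2,y+W_{s^2})\le Ce^{-\beta qz^2/11}\psi(t,y)$. Choose $Z$ so that this is at most $\psi(t,y)/2$ when $qz^2\ge Z$. In that case the left side of (c) is at most
$$\rho-\tfrac12\eta\psi-\theta\eta C_0T^{1/10}\le(1-\theta/2)\rho.$$
If $qz^2<Z$, then $|y'|^2/(t+s^2)\ge z^2-Z-2L\sqrt Z$ on $B(y,Ls)$. The infimum in (c) is then at least $c\rho(t,y)$, and (a) concludes.

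For (d), use $|\nabla Pf(y)|\le h^{-1}\mathbb E[|W_h|\rho_{n+1}(y+W_h)]$. Then apply Hölder's inequality with exponent $21/20$, and (3.6) with $\beta'=21\beta/20<1/2$.

Finally, (e) follows from (2.1), because $R=O(\sqrt{\log N})$. ∎

Let $n_0$ be the first date with $t_{n_0}\ge N^{-2/d}$. Lemmas 2.1 and 3.1(e) give the following facts for $n\ge n_0$.

- Every cell meeting $\{z\le R-1\}$ is admissible, and every admissible cell lies in $\{z\le R+1\}$.
- If a cell $S$ meets $\{z\le R+3\}$, then $\nu_S$ has density comparable to $1/|S|$, and $\rho_n$, $\lambda$, $\Lambda$ are constant on $S$ up to bounded factors.
- If moreover $n$ is not a deadline, then $S$ has diameter at most $C\lambda$ and contains a ball of radius $c\lambda$.

The next proposition says that errors do not accumulate between deadlines. We fix $k$, drop it from the notation, and set $e_n=w_n-v_n$.

**Proposition 3.2.** *Let $n_0\le n_1<n_2\le M$, with no deadline in $[n_1,n_2)$. Suppose that $A\ge1$, that $|e_{n_2}|\le A\rho_{n_2}$, and that $|\widehat Q_n-Q_n|\le A\rho_n$ for $n_1\le n<n_2$. Then*
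$$|e_n|\le CA\rho_n,\qquad n_1\le n\le n_2.$$

*Proof.* Set
$$H_\pm=\max\Big\{A,\ \sup_{n_1\le n\le n_2,\ y}\frac{\pm e_n(y)}{\rho_n(y)}\Big\},\qquad H=H_++H_-.$$
These numbers are finite by Lemma 3.1(b). Call a cell *active* if its premium is positive. For $F\ge A$ we have two comparison principles, in which $n$ ranges over $[n_1,n_2)$.

- If $G_n-w_n\le F\rho_n$ everywhere, then $H_-\le F$. Indeed, $w+F\rho$ is then a supermartingale that dominates $G$ before $n_2$ and $v$ at $n_2$.
- If $e_n\le F\rho_n$ on all active cells, then $H_+\le F$. Indeed, $e_n\le Pe_{n+1}$ on the other cells, and backward induction applies.

By (3.5), every admissible cell satisfies
$$\nu_S(w_n)\ge g_n(y_S)+\nu_S(Q_n)-A\nu_S(\rho_n).\tag{3.7}$$
An active cell satisfies $\nu_S(w_n)=g_n(y_S)+\nu_S(\widehat Q_n)$. By (3.2), stationarity and Lemma 3.1(b), it therefore satisfies
$$\nu_S(e_n)\le\nu_S(w_n-G_n)\le CA\,\nu_S(\rho_n).\tag{3.8}$$

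To a point $(n,y)$ with $n_1\le n<n_2$ and $z\le R+1$ we attach
$$\lambda=\lambda(t_n,y),\quad p=\lceil\lambda^2/h\rceil,\quad s=\sqrt{ph},\quad n'=\min(n+p,n_2),\quad\bar\rho=\rho_n(y).$$
Thus $p$ is about the number of steps needed to diffuse across a cell. We have $\lambda^2\le s^2\le\lambda^2+h$ and $s^2\le t_n$. If $p\ge2$, then $s^2\le2\lambda^2$.

Let $\varepsilon\in(0,1)$ be a number to be chosen at the end. No constant below depends on it. Call the point *fine* if $\alpha=1$ and $\lambda\le\varepsilon\sqrt h$. With $A'=A/\varepsilon$, Lemma 3.1(b) gives
$$s^\alpha\Lambda(y)\le CA'\bar\rho\quad\text{at every point that is not fine}.\tag{3.9}$$

*First step: lower bound.* Suppose that $(n,y)$ is not fine and that $z\le R-2$. We show that
$$G_n(y)-w_n(y)\le\big((1-c)H_-+CA'\big)\bar\rho.\tag{3.10}$$

If $n'=n_2$, then $w_n\ge P_{n_2-n}v_{n_2}-A\rho_n$. So (3.10) follows from Proposition 3.1(iii) and (3.9).

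Now let $n'=n+p<n_2$. For $y'\in B(y,s)$, the Cauchy–Schwarz inequality gives
$$\frac{|y'|^2}{t_{n'}}\le\frac{(|y|+s)^2}{t_n+s^2}\le z^2+1.$$
Hence the cells of date $n'$ that meet $B(y,s)$ are admissible and have diameter at most $C\lambda$. Their union $U$ satisfies $B(y,s)\subset U\subset B(y,Ls)$ for a constant $L$.

The mixture $\nu=\sum_{S\subset U}(|S|/|U|)\nu_S$ has density at most $Cs^{-d}$. The law of $Y=y+W_{s^2}$ therefore dominates $\theta\nu$ for a constant $\theta\in(0,1)$. On an enlarged probability space there is an event $E$ of probability $\theta$, given which $Y$ has law $\nu$.

Let $\widetilde Y$ be the node of the cell containing $Y$ on $E$, and let $\widetilde Y=Y$ off $E$. By stationarity, $\mathbb E\widetilde Y=y$. Use (3.7) on $E$, and $w\ge G-H_-\rho$ off $E$. This gives
$$w_n(y)\ge\mathbb Ew_{n'}(Y)\ge\mathbb Eg_{n'}(\widetilde Y)+P_pQ_{n'}(y)-A\bar\rho-H_-\,\mathbb E[\rho_{n'}(Y);E^c].$$
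By (3.2) and Proposition 3.1(iii), the first two terms on the right add up to at least $G_n(y)-Cs^\alpha\Lambda(y)$. By Lemma 3.1(c), the last expectation is at most $(1-c)\bar\rho$. This proves (3.10).

*Second step: the premiums collected near an active cell.* Suppose that $(n,y)$ is not fine and lies in an active cell $S_0$. Let $Y_m=y+W_{(m-n)h}$ and
$$\tau=n'\wedge\min\{m>n:Y_m\notin B(y,2s)\}.$$
We show that, on every path,
$$\sum_{m=n}^{\tau-1}a_m(Y_m)\le C(A'+H_-)\bar\rho.\tag{3.11}$$

Define the *nearby* cells as follows. If $p=1$, the only one is $S_0$. If $p\ge2$, they are the cells with date in $[n,n')$ that meet $B(y,2s)$. By Lemma 3.1(e), $\rho\le C\bar\rho$ and $\Lambda\le C\Lambda(y)$ on all of them.

Let $S$ be a nearby active cell, with date $j$. Average over $S$ the identity
$$P_{n'-j}e_{n'}+\sum_{m=j}^{n'-1}P_{m-j}a_m=e_j+(v_j-P_{n'-j}v_{n'}).$$
Using (3.8), Proposition 3.1(iii), (3.9) and Lemma 3.1(a), we obtain
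$$\nu_S\big(P_{n'-j}(e_{n'}+H_-\rho_{n'})\big)+\sum_{m=j}^{n'-1}\nu_S(P_{m-j}a_m)\le C(A'+H_-)\bar\rho.\tag{3.12}$$
Every term on the left is nonnegative. For $p=1$, this contains (3.11).

For $p\ge2$, the nearby cells lie in $B(y,C\lambda)$ and each contains a ball of radius $c\lambda$. Taking a net, we find a bounded number of balls, of a common radius comparable to $\lambda$, such that every nearby cell contains one of them.

For such a ball $D$, let $a_m(D)$ be the premium of the nearby cell of date $m$ that contains $D$, or $0$ if there is none. Apply (3.12) at the first date $j$ with $a_j(D)>0$, if any, to the cell $S$ that contains $D$. We have $a_m\ge a_m(D)\mathbf 1_D$. We also have $\nu_S(P_{m-j}\mathbf 1_D)\ge c$, because $\nu_S$ has density at least $c\lambda^{-d}$ on $D$ and $(m-j)h\le2\lambda^2$. Hence
$$\sum_m a_m(D)\le C(A'+H_-)\bar\rho.$$
Summing over the balls proves (3.11).

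*Third step: upper bound.* At the same point we show that
$$e_n(y)\le\big((1-c)H_++C(A'+H_-)\big)\bar\rho.\tag{3.13}$$
Let $\kappa=\mathbb P(Y_{n'}\in\cdot\,,\ \tau=n')$. We first find a measure $\zeta\le\kappa$, carried by $B(y,2s)$ and of constant mass $\theta>0$, such that
$$\zeta(e_{n'})\le C(A'+H_-)\bar\rho.\tag{3.14}$$

*1st case: $n'=n_2$.* The mass of $\kappa$ on $B(y,2s)$ is at least $\mathbb P(\sup_{t\le1}|W_t|<2)$. Take for $\zeta$ a multiple of this restriction. Then $\zeta(e_{n'})\le A\zeta(\rho_{n'})\le A\bar\rho$.

*2nd case: $n'=n+p<n_2$.* Take $\theta$ times the uniform law on $B(y,s)$. The Dirichlet heat kernel of $B(0,2)$, started at $0$ and taken at time $1$, is bounded below on $B(0,1)$. So $\zeta\le\kappa$ for small $\theta$. Since $\operatorname{diam}S_0\le Cs$, we may also arrange that $\zeta\le P_p(y',\cdot)$ for all $y'\in S_0$. As $e_{n'}+H_-\rho_{n'}\ge0$, (3.14) follows from (3.12) with $S=S_0$.

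Now $H_+\rho-e\ge0$, so
$$\mathbb Ee_\tau(Y_\tau)\le H_+\big(\mathbb E\rho_\tau(Y_\tau)-\zeta(\rho_{n'})\big)+\zeta(e_{n'}).$$
The factor multiplying $H_+$ is at most $(1-c)\bar\rho$. This follows from Lemma 3.1(c) if $p=1$, and from parts (a) and (e) if $p\ge2$. Finally, $e_m\le Pe_{m+1}+a_m$ gives
$$e_n(y)\le\mathbb E\Big[e_\tau(Y_\tau)+\sum_{m=n}^{\tau-1}a_m(Y_m)\Big].$$
Together with (3.11) and (3.14), this proves (3.13).

*Fourth step: fine points.* Let $(n,y)$ be fine and lie in an admissible cell $S$. In particular $\alpha=1$. On $S$,
$$w_n-G_n=a_n+Pe_{n+1}+(Pv_{n+1}-G_n),$$
and $a_n$ is constant. By Lemma 3.1(d) and Proposition 3.1(ii), the oscillation of $w_n-G_n$ on $S$ is at most
$$C\lambda h^{-1/2}H\bar\rho+C\lambda\Lambda(y)\le C(\varepsilon H+1)\bar\rho.$$
Since $|g_n(y_S)-\nu_S(g_n)|\le C\bar\rho$, (3.7) gives
$$G_n(y)-w_n(y)\le C(A+\varepsilon H)\bar\rho.$$
If $S$ is active, (3.8) gives the same bound for $e_n(y)\le w_n(y)-G_n(y)$.

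*Conclusion.* Where $z>R-2$, we have $G_n-w_n\le C\Lambda\le C\rho_n$ by Lemma 3.1(b). The two comparison principles now give
$$H_-\le\max\{(1-c)H_-+CA',\ C(A+\varepsilon H)\},$$
$$H_+\le\max\{(1-c)H_++C(A'+H_-),\ C(A+\varepsilon H)\}.$$
The first inequality yields $H_-\le C(A'+\varepsilon H)$. The second then yields the same bound for $H_+$. So $H\le C(A/\varepsilon+\varepsilon H)$, and we conclude by choosing $\varepsilon$ with $C\varepsilon\le1/2$. ∎

*Proof of Theorem 3.1.* We show by induction on $k$ that
$$|w_n^{(k)}-v_n^{(k)}|\le C\rho_n,\qquad n_0\le n\le M.\tag{3.15}$$
The case $k=0$ is trivial. The bound for $k-1$ and Lemma 3.1(a) give $|\widehat Q_n-Q_n|\le C\rho_n$ at level $k$.

Let $n\ge n_0$ be a deadline, and suppose that $|Pe_{n+1}|\le C\rho_n$. This holds for $n=M$, because $e_{M+1}=0$. We have
$$e_n=Pe_{n+1}+a_n-(G_n-Pv_{n+1})^+.$$
On an admissible cell, (3.5) and Proposition 3.1(ii) show that the last two terms differ by at most $C\rho_n+C\operatorname{diam}(S)\Lambda$. Lemma 2.1 gives $\operatorname{diam}S\le CN_*^{-1/d}\sqrt{t_n}\,e^{z^2/6}$. In cases (i) and (ii) we have $N_*^{-1/d}\le\eta$, so the difference is at most $C\rho_n$ by Lemma 3.1(b). On the other cells, $a_n=0$ and $(G_n-Pv_{n+1})^+\le C\Lambda\le C\rho_n$.

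Thus $|e_n|\le C\rho_n$. In case (iii), the only deadline is $M$, and there $e_M=0$.

Alternating this argument with Proposition 3.2, at most $\ell$ times, proves (3.15).

It remains to reach date $0$. For large $N$, the time $\delta$ and all positive deadline times exceed $N^{-2/d}$. Hence $i_0\ge n_0$, and $[1,n_0)$ contains no deadline. No premium is paid at the dates of this interval, so at level $\ell$,
$$\widehat V=\max\{g_0(0)+\widehat Q_0(0),\ P_{n_0}w_{n_0}(0)\}.$$
Since $(n_0-1)h<N^{-2/d}$, Proposition 3.1(iii) gives
$$0\le Pv_1(0)-P_{n_0}v_{n_0}(0)\le CN^{-\alpha/d}.$$
Comparing with (3.1), and using (3.15) and Lemma 3.1(a), we obtain $|\widehat V-V_h|\le C\eta$. Proposition 3.1(i) completes the proof. ∎

## 4 Complexity and comparison

### 4.1 Cost of the algorithm

For fixed $\ell$, the cost of (3.3) is quadratic in the total number of nodes. Consider a semiconvex payoff, either in case (iii) or in case (ii) with $d\le2$ and $N_*=N^2$. An accuracy $\epsilon$ is reached with $M\asymp\epsilon^{-1}$ and $N\asymp\epsilon^{-d/2}$, hence with $O(\epsilon^{-2-d})$ operations.

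For the tree, a bound of order $h+\sqrt M N^{-1/d}$ guarantees this accuracy with $N\asymp\epsilon^{-3d/2}$, hence with $O(\epsilon^{-1-3d})$ operations. Both counts use dense matrices and leave out the computation of the weights.

### 4.2 Comparison with the quantization tree

Take the same optimal $N$-quantizer at all dates $n\ge1$. In discounted form, the tree (3.14) of [4] is
$$\hat v_n^{(k)}=\max\big\{\hat g_n+\pi^{n,i_0}\hat v_{n+i_0}^{(k-1)},\ \pi^{n,1}\hat v_{n+1}^{(k)}\big\},\qquad V^{\rm tree}=\hat v_0^{(\ell)},\tag{4.1}$$
where $\hat v^{(0)}=0$ and terms with a date beyond $M$ are zero.

**Theorem 4.1.** *Suppose that $\sigma_1,\dots,\sigma_d$ are linearly independent, that $\phi^*=\sup_{(0,\infty)^d}\phi$ is finite, and that $(\ell-1)\delta<T$. If $N\to\infty$ and $N^{1/d}\sqrt h\to0$, then*
$$V^{\rm tree}\longrightarrow\phi^*\sum_{j=0}^{\ell-1}e^{-rj\delta},$$
*whatever the initial price.*

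*Proof. First step: the tree forgets its position.* Let $Z,Z'$ be independent with law $\mu$, and set $Z_\vartheta=Z\cos\vartheta+Z'\sin\vartheta$. For $n\ge1$, $\pi^{n,1}$ is the transition matrix from the cell of $Z$ to the cell of $Z_\vartheta$, where $\sin\vartheta=(n+1)^{-1/2}$. It is reversible for the cell masses $\mu_i=\mu(S_{u_i})$. By the Hermite expansion, it is positive semidefinite on $L^2((\mu_i))$.

For a Borel set $D$, let $J_D(\vartheta)=\mathbb P(Z\in D,Z_\vartheta\notin D)$. This function is subadditive, as observed by Kindler and O'Donnell [15]. It is nondecreasing on $[0,\pi/2]$, again by the Hermite expansion. Splitting $\pi/2$ into $\lceil\pi/(2\vartheta)\rceil$ equal parts gives
$$J_D(\vartheta)\ge\frac\vartheta\pi\,\mu(D)(1-\mu(D)).$$

In the other direction, Ledoux's inequality [17] gives $J_S(\vartheta)\le\vartheta(2\pi)^{-1/2}\int_{\partial S}\gamma$ for a polyhedron $S$. By Lemma 2.1(ii), every face of $S_u$ lies in a hyperplane at distance at least $cN^{-1/d}$ from $u$. The divergence theorem and stationarity yield
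$$cN^{-1/d}\int_{\partial S_u}\gamma\le\int_{S_u}\operatorname{div}\big((\xi-u)\gamma(\xi)\big)d\xi=\int_{S_u}(d-|\xi-u|^2)\,\mu(d\xi)\le d\,\mu(S_u).$$
Hence $1-\pi_{ii}^{n,1}\le C\vartheta N^{1/d}$ for every $i$.

We now use Cheeger's inequality in the form of [16]. Suppose that a reversible chain sends a flow at least $\Phi\,m(1-m)$ out of every set of mass $m$, and leaves each state with probability at most $\Psi$. Then its spectral gap is at least $\Phi^2/(8\Psi)$. Here the gap is therefore at least $c\vartheta N^{-1/d}\ge c\sqrt h\,N^{-1/d}$. On mean-zero functions,
$$\|\pi^{n,1}\cdots\pi^{n'-1,1}\|\le\exp\Big(-c\,\frac{t_{n'}-t_n}{N^{1/d}\sqrt h}\Big).\tag{4.2}$$

*Second step: the limit.* Let $U_k(t)=\phi^*\sum_{j<k}e^{-r(t+j\delta)}$ and $f_n^{(k)}=U_k(t_n)-\hat v_n^{(k)}$. By (4.1), $0\le f_n^{(k)}\le\ell\phi^*$. For $0<t<T-(k-1)\delta$, set
$$F_k(t)=\limsup\sum_i\mu_if_{\lceil t/h\rceil}^{(k)}(i).$$
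We show by induction that $F_k=0$. For dates $n<n'$ in this range, (4.1) gives
$$f_n^{(k)}\le\phi^*e^{-rt_n}-\hat g_n+\pi^{n,i_0}f_{n+i_0}^{(k-1)},$$
$$f_n^{(k)}\le\pi^{n,1}\cdots\pi^{n'-1,1}f_{n'}^{(k)}+C(t_{n'}-t_n).$$
The last term of the first line is absent for $k=1$. For $k\ge2$ its mean tends to zero by induction, since $\pi^{n,i_0}$ preserves $(\mu_i)$. Using (4.2) and $D_N\to0$, we obtain for $t<t'$
$$F_k(t)\le\mathbb E\min\{\Xi_t,\ F_k(t')+C(t'-t)\},\qquad\Xi_t=\phi^*e^{-rt}-g(t,W_t).\tag{4.3}$$

Let $\bar F=\limsup_{t'\downarrow t}F_k(t')$. Apply (4.3) to consecutive terms of a strictly decreasing sequence that realizes this upper limit. We get $\bar F\le\mathbb E\min\{\Xi_t,\bar F\}$. The essential infimum of $\Xi_t$ is zero, because $X_t$ has full support in $(0,\infty)^d$. Hence $\bar F=0$, and (4.3) gives $F_k(t)=0$.

Finally, $\sum_i\mu_i\hat v_n^{(\ell)}(i)\le V^{\rm tree}\le U_\ell(0)$ for every $n\ge1$. Take $n=\lceil t/h\rceil$, pass to the limit, and let $t\downarrow0$. ∎

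**Remark 4.1.** Consider the one-dimensional American put with strike $K$ and nonzero volatility. The limit in Theorem 4.1 is $K$, while $V<K$. By a diagonal argument there is $c_0>0$ such that $V^{\rm tree}-V\ge(K-V)/2$ whenever $N$ is large and $N\sqrt h\le c_0$. Thus, with $N=\lfloor c_0h^{-1/2}\rfloor$, the tree does not converge to the price. On the same grids, the scheme (3.3) has error $O(\sqrt h)$, and its variant (iii) has error $O(h)$.
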